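\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\hb}{\hat\beta}
\newcommand{\htau}{\hat\tau}
\newcommand{\hr}{\hat\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Quadratic Growth of Non-Interpolating Penalized Least Squares\\ under Gaussian Designs, for Every Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With more predictors than samples, the cost of a penalized regression such as the Sparse Group LASSO (SGL) need not be strongly convex. We study this cost for an arbitrary convex penalty, under Gaussian design and Gaussian noise. Suppose that $p=O(n)$ and that the training error is at least a fixed fraction of the test error. We prove that, outside an event of exponentially small probability, the minimizer is unique and the cost grows quadratically around it. The growth constant does not depend on the dimension or on the penalty, and it is valid at all distances from zero up to the statistical error. Apart from one direction, the constant is asymptotically at least $(1-\sqrt{1-\rho})^2$, where $\rho^2\le1$ is the ratio of the two errors, and this value is sharp. Consequently ISTA, restarted FISTA and damped approximate message passing (AMP) converge to the exact minimizer at a dimension-free geometric rate. For i.i.d.\ signals we verify the condition on the errors for SGL with arbitrary, possibly overlapping, groups. For undamped AMP we obtain geometric convergence in the large system limit, for every convex penalty, when the noise is positive and state evolution holds with a calibrated fixed point.
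\end{abstract}

\section{Introduction}

Consider a response $y\in\R^n$ generated from a design $X\in\R^{n\times p}$, a signal $\beta$ and a noise vector $w$ through
\begin{equation}
y=X\beta+w .
\end{equation}
When $p$ is comparable to $n$ or larger, $\beta$ is commonly estimated by a minimizer $\hb$ of
\begin{equation}\label{cost}
\cC(b)=\tfrac12\|y-Xb\|^2+f(b),
\end{equation}
with a convex penalty $f$. Our running example is the Sparse Group LASSO \cite{SFHT},
\begin{equation}\label{sgl}
f(b)=\gamma\lambda\|b\|_1+(1-\gamma)\lambda\sum_l\sqrt{p_l}\,\|b_l\| ,
\end{equation}
where $b_l$ collects the $p_l$ coefficients of group $l$. It is the LASSO at $\gamma=1$ and the Group LASSO at $\gamma=0$.

For $p>n$ the loss is constant along the kernel of $X$, and the penalty may have large flat pieces. A point of nearly minimal cost could therefore be far from $\hb$. The property that rules this out is \emph{quadratic growth}: $\cC(b)-\cC(\hb)\ge\mu\|b-\hb\|^2$ near $\hb$. In high dimensions it is useful only if $\mu$ stays bounded below as $n$ and $p$ grow.

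The need for such a bound appears twice in the study of SGL by Chen, Bu and Xu \cite{CBX}. Their characterization of $\hb$ requires that the iterates of \emph{approximate message passing} (AMP) \cite{DMM} approach $\hb$. They sketch this step by analogy with the LASSO, and they propose overlapping groups and Group SLOPE as the next cases. In addition, their Table 1 shows ISTA reaching the errors $10^{-2},\dots,10^{-5}$ after $309$, $629$, $988$ and $1367$ iterations. This looks geometric, whereas the guarantee they quote is $O(1/t)$.

Earlier results treat particular penalties or particular scales. Convergence of AMP to the minimizer was proved for the LASSO in \cite{BM} and for SLOPE in \cite{BKRS}, through the combinatorial structure of the solution. Finer results for the LASSO are in \cite{MM,CMW}. State evolution is available for non-separable operators \cite{BMN}, including a complex SGL \cite{KMCP}, but general arguments that pass from the iterates to the minimizer use strong convexity, as in \cite{CLO}. Gaussian comparison handles general penalties \cite{TOH,TAH}. It determines the cost up to an additive error, so it says nothing at small distances. Likewise, the geometric rates of \cite{ANW,ORS} stop at a tolerance set by the statistical error. Error bounds in optimization do reach the exact minimizer, and they are known for SGL and other structured penalties \cite{ZJL,ZS}, but their constants depend on the instance.

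We show that under Gaussian designs the penalty needs no structure. Theorem \ref{thm:growth} bounds the growth of $\cC$ at all small scales simultaneously, in terms of the ratio of training error to test error. Its constant is the lower edge of the Marchenko--Pastur law, so that, apart from one direction, ordinary least squares is the worst case. To our knowledge, no dimension-free bound of this kind was known for general convex penalties. Theorem \ref{thm:amp} deduces that AMP converges to the minimizer in the large system limit, given positive noise and a calibrated state evolution. Theorem \ref{thm:fixed} gives geometric convergence at fixed $n$ and $p$ for three proximal methods, when $p=O(n)$ and the ratio is bounded below. Corollary \ref{cor:sgl} verifies this lower bound for SGL and its relatives.

Section 2 fixes the assumptions and the algorithms. Section 3 states the results and outlines the main proof. Section 4 treats examples, and Section 5 discusses what remains open. Complete proofs are in the appendices.

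\section{Algorithm}

\subsection{Approximate Message Passing}

\paragraph{Assumptions}
\begin{itemize}
\item \textbf{(A1)} The entries of $X$ are i.i.d.\ $\cN(0,1/n)$.
\item \textbf{(A2)} The noise $w\sim\cN(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.
\item \textbf{(A3)} The signal $\beta$ and the penalty $f:\R^p\to(-\infty,\infty]$ are deterministic, and $f$ is proper, closed and convex.
\item \textbf{(A4)} $p\le\Delta n$ for a constant $\Delta$.
\end{itemize}
Theorem \ref{thm:growth} does not use (A4). A random pair $(\beta,f)$ that is independent of $(X,w)$ is covered by conditioning. In particular, the groups may depend on the signal.

Let $\eta(s,\theta)=\operatorname{argmin}_b\{\frac12\|s-b\|^2+\theta f(b)\}$. Given $\alpha>0$, AMP starts from $\beta^0=0$, $z^0=y$ and iterates
\begin{equation}\label{amp}
\beta^{t+1}=\eta(\beta^t+X^\top z^t,\alpha\tau_t),\qquad z^{t+1}=y-X\beta^{t+1}+\omega_tz^t .
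\end{equation}
Take a sequence of problems with $n/p\to\delta\in(0,\infty)$ and with $\sigma,\alpha$ fixed. We say that \textbf{state evolution} holds if there is a covariance array $(\Sigma_{st})_{s,t\ge0}$, with $\Sigma_{tt}=\tau_t^2$, such that
\begin{equation}\label{se}
\begin{gathered}
\tfrac1n\ip{z^s}{z^t}\overset{\PP}{\to}\Sigma_{st},\qquad
\sigma^2+\tfrac1n\ip{\beta^s-\beta}{\beta^t-\beta}\overset{\PP}{\to}\Sigma_{st},\\
\Sigma_{s+1,t+1}=\sigma^2+\lim\tfrac1n\E\ip{h^s}{h^t},\qquad
\omega_t\overset{\PP}{\to}\bar\omega_t:=\lim\tfrac1n\E\dv\eta(\beta+Z^t,\alpha\tau_t).
\end{gathered}
\end{equation}
Here the $Z^t$ are centered and jointly Gaussian with covariances $\Sigma_{st}I_p$, and $h^t=\eta(\beta+Z^t,\alpha\tau_t)-\beta$. Berthier, Montanari and Nguyen \cite{BMN} prove state evolution for Lipschitz operators when the relevant Gaussian expectations have limits and $\omega_t$ is chosen consistently. A \textbf{calibrated fixed point} is a pair $(\tau_*,\omega_*)$ with $\tau_*>0$ such that, for $Z\sim\cN(0,I_p)$,
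\begin{equation}\label{cal}
\begin{gathered}
\tau_*^2=\sigma^2+\lim\tfrac1n\E\|\eta(\beta+\tau_*Z,\alpha\tau_*)-\beta\|^2,\\
\omega_*=\lim\tfrac1n\E\dv\eta(\beta+\tau_*Z,\alpha\tau_*),\qquad \alpha\tau_*(1-\omega_*)=1 .
\end{gathered}
\end{equation}
These are the equations of \cite{CBX}, with $\lambda$ absorbed into $f$.

\subsection{Proximal Operator and Proximal Methods}\label{sec:prox}

For fixed $\theta$, the operator $\eta$ is the gradient of $u(s)=\max_b\{\ip sb-\frac12\|b\|^2-\theta f(b)\}$. Its Jacobian $J$ satisfies $0\preceq J\preceq I$. If $f$ is smooth and $h=\eta(s,\theta)$, then $s=h+\theta\nabla f(h)$ and $J=(I+\theta\nabla^2f(h))^{-1}$. In that case put
\[
B(d)=f(h+d)-f(h)-\ip{\nabla f(h)}d,\qquad N(d)^2=\|d\|^2+2\theta B(d).
\]
Substituting $b=h+d$ in the definition of $u$ gives
\begin{equation}\label{dual}
u(s+x)-u(s)-\ip hx=\sup_d\{\ip xd-\tfrac12N(d)^2\}.
\end{equation}

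Under (A4) let $L=5(2+\Delta)$. We consider three methods at fixed $n$ and $p$. The first is ISTA with step $1/L$. The second is FISTA \cite{BT} with step $1/L$, restarted every $T$ iterations. The third is AMP with constant calibrated parameters and damping, in the spirit of \cite{RSFS}. Choose $\omega\in[0,1)$, $\theta=1/(1-\omega)$ and $0<D\le1/(3\theta^2L)$. Set $z^0=\theta(y-X\beta^0)$ and
\begin{equation}\label{damped}
\beta^{t+1}=(1-D)\beta^t+D\,\eta(\beta^t+X^\top z^t,\theta),\qquad z^{t+1}=y-X\beta^{t+1}+\omega z^t .
\end{equation}

\section{Main Results}

\subsection{Quadratic Growth}

If $\cC$ has minimizers, let $\hb$ be the one nearest to $\beta$, and define
\[
r=y-X\hb,\qquad \htau^2=\sigma^2+\frac{\|\hb-\beta\|^2}n,\qquad \hr=\frac{\|r\|}{\sqrt n\,\htau}.
\]
Put $\hr=0$ if there is no minimizer or if $\htau=0$. Since $\htau^2$ is the squared prediction error on a new observation, $\hr^2$ is the ratio of training error to test error. Let
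\[
\kappa(\rho)=\Big(1-\sqrt{(1-\rho)_+}\Big)^2 .
\]
This function is nondecreasing, and $\min(\rho,1)^2/4\le\kappa(\rho)\le1$.

\begin{theorem}\label{thm:growth}
For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, such that under \textup{(A1)--(A3)} the following holds with probability at least $1-C(n+p)^5e^{-cn}$. If $\hr>\varepsilon$, then
\begin{equation}\label{main}
2\big[\cC(\hb+d)-\cC(\hb)\big]\ \ge\ \kappa(\hr)\Big(\|d\|^2-\frac{\ip{\hb-\beta}d^2}{n\htau^2}\Big)+\frac{\ip r{Xd}^2}{\|r\|^2}-\varepsilon\|d\|^2
\end{equation}
for all $d$ with $\|d\|\le c\,\frac n{n+p}\sqrt n\,\htau$.
\end{theorem}

The first term on the right is at least $\kappa(\hr)\sigma^2\|d\|^2/\htau^2$. The second term controls the exceptional direction $\hb-\beta$ even when there is no noise. This yields a global statement.

\begin{corollary}\label{cor:global}
Assume \textup{(A1)--(A4)} and fix $\varepsilon\in(0,1)$. There are $\mu\in(0,1]$ and $c,C>0$, depending only on $\varepsilon$ and $\Delta$, such that the following holds with probability at least $1-Ce^{-cn}$. We have $\|X\|^2\le L$ and $\hr^2\le L$. If $\hr>\varepsilon$, then $\hb$ is the only minimizer and
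\begin{equation}\label{global}
\cC(b)-\cC(\hb)\ge\mu\min\big\{\|b-\hb\|^2,\ \sqrt n\,\htau\|b-\hb\|\big\}\qquad\text{for all }b\in\R^p .
\end{equation}
\end{corollary}

The hypothesis on $\hb$ can be replaced by one on an approximately stationary point.

\begin{corollary}\label{cor:cert}
Assume \textup{(A1)--(A4)} and fix $K\ge1$. There are $\mu,c,C>0$, depending only on $K$ and $\Delta$, such that the following holds with probability at least $1-Ce^{-cn}$. Whenever $b$ and $v\in\partial\cC(b)$ satisfy
\[
\sigma^2+\|b-\beta\|^2/n\le K^2,\qquad \|y-Xb\|\ge\sqrt n/K,\qquad\|v\|\le c\sqrt n,
\]
the cost has a unique minimizer and $\|b-\hb\|\le\|v\|/\mu$.
\end{corollary}

Theorem \ref{thm:growth} is proved in Appendix \ref{app:main}, and the two corollaries in Appendix \ref{app:amp}.

\subsection{Convergence to the Minimizer}

Corollary \ref{cor:cert} takes the place of the penalty-specific arguments in \cite{BM,BKRS,CBX}.

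\begin{theorem}\label{thm:amp}
Assume \textup{(A1)--(A3)}, $\sigma>0$ and $n/p\to\delta\in(0,\infty)$. Suppose that state evolution \eqref{se} holds for \eqref{amp} and that a calibrated fixed point \eqref{cal} exists. Then there are $c,C>0$ such that, for each fixed $t$, with probability tending to one the minimizer is unique and
\[
\|\beta^t-\hb\|^2/n\le Ce^{-ct}.
\]
Moreover $\htau\to\tau_*$ and $\hr\to1-\omega_*>0$ in probability.
\end{theorem}

In this setting the constant in \eqref{main} tends to $(1-\sqrt{\omega_*})^2$, so it is determined by the Onsager coefficient. Theorem \ref{thm:amp} lets $n\to\infty$ first. The next result holds for all $t$ on a single instance.

\begin{theorem}\label{thm:fixed}
Assume \textup{(A1)--(A4)}, and fix $\varepsilon\in(0,1)$ and $K\ge1$. There are $c,C,T$, depending only on $\varepsilon,K,\Delta$ and on the parameters $\omega,D$ of \eqref{damped}, such that the following holds with probability at least $1-Ce^{-cn}$. If $\hr>\varepsilon$ and $\cC(\beta^0)-\cC(\hb)\le Kn\htau^2$, then each of the three methods of Section \ref{sec:prox} satisfies
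\[
\|\beta^t-\hb\|^2\le Cn\htau^2e^{-ct}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The proofs are in Appendices \ref{app:amp} and \ref{app:fixed}. That quadratic growth gives geometric convergence of proximal gradient methods is well known \cite{DL,NNG}. What is new in Theorem \ref{thm:fixed} is that the rate is uniform over dimensions and penalties.

\subsection{Outline of the Proof of Theorem \ref{thm:growth}}\label{sec:outline}

We first remove the signal and the noise. Write $w=-\sigma\sqrt n\,x_0$ with $x_0\sim\cN(0,I_n/n)$, and append $x_0$ to $X$ as a column. Use the variable $h=(b-\beta,\sigma\sqrt n)$, and make the penalty infinite unless the last coordinate equals $\sigma\sqrt n$. After renaming the enlarged matrix, dimension and penalty as $X$, $p$ and $f$, we have the \emph{reduced problem}
\begin{equation}\label{reduced}
\cC(h)=\tfrac12\|Xh\|^2+f(h).
\end{equation}
Its minimizer of least norm, $\hat h$, satisfies $\|\hat h\|=\sqrt n\,\htau$ and $X\hat h=-r$. Put $m=n+p$ and $W=X^\top X$. None of our constants depends on $f$, so by approximation $f$ may be taken smooth and strongly convex. The argument then has three steps.
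\begin{center}
\fbox{minimizer $\xrightarrow{\text{Lemma \ref{lem:KR}}}$ Gaussian input to $\eta$ $\xrightarrow{\text{Lemma \ref{lem:scales}}}$ few flat directions $\xrightarrow{\text{Lemma \ref{lem:gordon}}}$ growth}
\end{center}

The first step separates $X$ from the shape of $f$ near $\hat h$. For $h$ with $\ip{\nabla f(h)}h<0$, define
\begin{equation}\label{defs}
\begin{gathered}
e=\frac h{\|h\|},\qquad P=I-ee^\top,\qquad \rho=\frac{\sqrt{-\ip{\nabla f(h)}h}}{\|h\|},\\
a=-\frac{\nabla f(h)}{\rho\|h\|},\qquad W_h=aa^\top+PY^\top YP,
\end{gathered}
\end{equation}
where $Y\in\R^{(n-1)\times p}$ has i.i.d.\ $\cN(0,1/n)$ entries and is independent of everything else. Note that $\ip ae=\rho$. At $\hat h$ we have $\nabla f(\hat h)=-W\hat h$, so $\rho=\|Xe\|=\hr$ and $a=X^\top Xe/\|Xe\|$.

\begin{lemma}\label{lem:KR}
Let $f$ be smooth and strongly convex, $n,p\ge2$ and $\rho_0>0$. Let $\cH$ be the set of $h$ for which $\|h\|/\sqrt n$ and $\rho/\rho_0$ lie in $[(1+1/m)^{-1},1]$ and $n\|a\|^2\le5m$. Put $h_Z=\eta(Z,1/\rho_0)$ with $Z\sim\cN(0,I_p)$. There is an absolute constant $C$ such that, for every Borel set $\cF$,
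\[
\PP\big(\hat h\in\cH,\ (\hat h,W)\in\cF\big)\le\frac{Cm^{3/2}}{\rho_0}\,\PP\big(h_Z\in\cH,\ (h_Z,W_{h_Z})\in\cF\big)^{1/2}.
\]
\end{lemma}

The proof, in Appendix \ref{app:KR}, uses the Kac--Rice formula. Celentano, Fan and Mei \cite{CFM} combined this formula with a Gaussian comparison to prove local convexity of a TAP free energy, and we borrow that plan. Here a bound on the Hessian is not enough, because a convex penalty can have different flat directions at arbitrarily many scales. The second step handles all scales together.

\begin{lemma}\label{lem:scales}
Let $f$ be smooth and convex, $\theta>0$, $\omega\in[0,1]$ and $\xi\in(0,1/4]$. Let $Z,g\sim\cN(0,I_p)$ be independent, and let $h=\eta(Z,\theta)$. There are $c_0,c,C>0$, depending only on $\xi$, such that the following holds with probability at least $1-Cme^{-cn}$. If $\|h\|^2\le n$ and $\ip Zh\le(\omega+\xi/2)n$, then
\[
\frac{\ip gd^2}{\omega+3\xi}+\ip hd^2\le(1+4\xi)^2\,nN(d)^2\qquad\text{whenever }N(d)\le c_0n^{3/2}/m .
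\]
\end{lemma}

By \eqref{dual}, this is a bound on averages of the second derivative of $u$ along segments of every length in a random direction. In Appendix \ref{app:scales} we obtain it from the one-dimensional Hardy--Littlewood maximal inequality, without a union bound over scales.

\section{Examples}

\subsection{Sparse Group LASSO and Other Norms}

For many penalties the condition on $\hr$ holds automatically, with no appeal to state evolution.

\begin{corollary}\label{cor:sgl}
Assume \textup{(A1)}, \textup{(A2)} and $n/p\to\delta\in(0,\infty)$. Let the entries of $\beta$ be i.i.d.\ copies of $\Pi$, with $0<\sigma^2+\E\Pi^2<\infty$. Let $f$ be a norm with $f\ge\lambda\|\cdot\|_1$ for a fixed $\lambda>0$, and let $(\beta,f)$ be independent of $(X,w)$. Then, with probability tending to one, the minimizer is unique,
\[
\cC(b)-\cC(\hb)\ge\mu\min\{\|b-\hb\|^2,\sqrt n\,\|b-\hb\|\}\qquad\text{for all }b,
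\]
and the three methods of Section \ref{sec:prox}, started at $0$, satisfy $\|\beta^t-\hb\|^2\le Cne^{-ct}$ for all $t$. The constants $\mu,c,C,T$ depend only on $\Pi,\sigma,\delta,\lambda,\omega,D$.
\end{corollary}

The proof is in Appendix \ref{app:fixed}. Since $\sqrt{p_l}\|b_l\|\ge\|b_l\|_1$, the corollary applies to \eqref{sgl} for every $\gamma\in[0,1]$ and every family of groups covering the predictors. The groups may have any sizes and may overlap, and the constants are the same for informative and uninformative groups. It also applies to the fused LASSO, and to SLOPE and Group SLOPE with weights bounded below. It includes the noiseless case, which is the default in the simulations of \cite{CBX}.

\subsection{Sharpness and Correlated Designs}

Take $f=0$, $\sigma>0$ and $p/n\to\omega\in(0,1)$. Then $\htau^2\to\sigma^2/(1-\omega)$ and $\|r\|^2/n\to\sigma^2(1-\omega)$, so $\kappa(\hr)\to(1-\sqrt\omega)^2$. The two smallest eigenvalues of $X^\top X$ have the same limit, and the span of their eigenvectors contains a nonzero $d$ orthogonal to $\hb-\beta$. Hence $\kappa$ cannot be increased in \eqref{main}. Some condition on $\hr$ is also needed, since for $f=0$ and $p>n$ the minimizer is not unique.

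If the rows of $X$ are $\cN(0,S/n)$ with $S\succ0$, apply Theorem \ref{thm:growth} to the design $XS^{-1/2}$ and the penalty $f(S^{-1/2}\,\cdot)$. The theorem then holds with the same constants, with norms and inner products on $\R^p$ taken with respect to $S$.

\section{Discussion and Future Work}

Under a Gaussian design with $p=O(n)$, a convex penalized regression that stays away from interpolation has dimension-free quadratic growth at its solution. The same property gives stability. For example, by \eqref{global} a linear perturbation $\ip vb$ of the cost with $\|v\|<\mu\sqrt n\,\htau$ moves the minimizer by at most $\|v\|/\mu$. This may help to remove strong convexity from the analysis of debiasing \cite{BZ2} and of cross-validation.

Several questions remain. We have not shown that undamped AMP converges at fixed $n$ as $t\to\infty$. The radius in Theorem \ref{thm:growth} and the rate in Theorem \ref{thm:fixed} are not optimized. Finally, the reduction \eqref{reduced} and Lemma \ref{lem:KR} use the square loss and the Gaussian law of $X$ and $w$, so sparse group logistic regression and non-Gaussian designs need further arguments.

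\appendix

\section{Proof of Theorem \ref{thm:growth}}\label{app:main}

In this appendix we take Lemmas \ref{lem:KR} and \ref{lem:scales} for granted. We use the standard bound $\PP(\|X\|>2+\sqrt{p/n})\le e^{-n/2}$, which implies
\begin{equation}\label{opnorm}
\PP(n\|X\|^2>5m)\le e^{-n/2}.
\end{equation}
We also use Gordon's inequality, which requires no convexity.

\begin{lemma}[\cite{Gor}; see also \cite{TOH}]\label{lem:gordon}
Let $G\in\R^{k\times p}$, $g'\in\R^k$ and $g\in\R^p$ have independent $\cN(0,1)$ entries. Let $\mathcal T\subset\R^p$ be compact, and let $x:\mathcal T\to\R^p$ and $\psi:\mathcal T\to\R$ be continuous. Then
\[
\PP\big(\exists t:\|Gx(t)\|<\psi(t)\big)\le2\,\PP\big(\exists t:\|g'\|\|x(t)\|+\ip g{x(t)}\le\psi(t)\big).
\]
\end{lemma}

We work with the reduced problem \eqref{reduced}. At a nonzero $\hat h$ put $e=\hat h/\|\hat h\|$, $P=I-ee^\top$, $\rho=\|Xe\|$ and $a=X^\top Xe/\rho$. Let $\mathcal E(f)$ be the event that $\hat h$ exists and is nonzero, that $\rho>\varepsilon$, and that some $d$ with $\|d\|<c(n/m)\|\hat h\|$ violates
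\begin{equation}\label{goal}
2[\cC(\hat h+d)-\cC(\hat h)]\ge\kappa(\rho)\|Pd\|^2+\ip ad^2-\varepsilon\|d\|^2 .
\end{equation}
When the last coordinate of $d$ is zero, \eqref{goal} is \eqref{main}. So it suffices to prove that $\PP(\mathcal E(f))\le Cm^5e^{-cn}$. By enlarging $C$, we may assume that $n$ exceeds any given constant depending on $\varepsilon$.

\paragraph{Step 1: smoothing.}
Suppose that $f_j\to f$ pointwise, and that $\hat h_j\to\hat h$ and $\min\cC_j\to\min\cC$ whenever $\hat h$ exists. If $d$ witnesses $\mathcal E(f)$, then $\hat h+d-\hat h_j$ witnesses $\mathcal E(f_j)$ for large $j$, because all the defining inequalities are strict. By Fatou's lemma, a bound on all the $\PP(\mathcal E(f_j))$ passes to $f$.

Apply this first with $f_j=f+\|\cdot\|^2/j$, whose minimizers converge to the minimizer of least norm. It remains to treat $f=f_0+\epsilon\|\cdot\|^2$ with $f_0$ closed and convex and $\epsilon>0$. The Lipschitz convex functions $\inf_x\{f_0(x)+j\|h-x\|\}$ increase to $f_0$. Mollify the $j$-th one with uniform error at most $1/j$ and add $\epsilon\|\cdot\|^2$. The resulting costs are equi-coercive and are within $1/j$ of an increasing sequence of continuous functions with limit $\cC$, so their minima and minimizers converge. Thus we may assume that $f$ is smooth and strongly convex.

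\paragraph{Step 2: cells.}
Assume $n\|X\|^2\le5m$ and $\rho>\varepsilon$. Then $n\rho^2\le n\|a\|^2\le5m$. The deterministic point $h_0=\eta(0,1)$ has $\nabla f(h_0)=-h_0$. Monotonicity of $\nabla f$ gives $\ip{h_0-W\hat h}{\hat h-h_0}\ge0$, so
\[
\rho^2\|\hat h\|^2+\|h_0\|^2\le(1+\|W\|)\|\hat h\|\|h_0\|\le6m\|\hat h\|\|h_0\| .
\]
Hence $h_0\ne0$ and $\|h_0\|/(6m)\le\|\hat h\|\le6m\|h_0\|/\varepsilon^2$. Cover the ranges of $\|\hat h\|/\sqrt n$ and of $\rho$ by geometric grids of ratio $1+1/m$. This gives at most $Cm^2\log^2m$ cells, with upper endpoints $\tau_0$ and $\rho_0\ge\varepsilon$.

Fix a cell. Replacing $f$ by $f(\tau_0\,\cdot)/\tau_0^2$ leaves $\mathcal E(f)$ unchanged and makes $\tau_0=1$. On this cell we then have $\hat h\in\cH$, in the notation of Lemma \ref{lem:KR}. At the minimizer, the left side of \eqref{goal} equals $\ip d{Wd}+2B(d)$. Also $\ip d{W_hd}=\ip ad^2+\|YPd\|^2$. In Step 3 we show that, outside an event of probability $Cme^{-cn}$, the point $h=h_Z$ either lies outside $\cH$ or satisfies
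\begin{equation}\label{goal2}
\|YPd\|^2+2B(d)\ge\kappa(\rho_0)\|Pd\|^2-\varepsilon\|d\|^2\qquad\text{for all }\|d\|\le cn^{3/2}/m .
\end{equation}
Since $\kappa(\rho)\le\kappa(\rho_0)$ and $\|h\|\le\sqrt n$ on $\cH$, Lemma \ref{lem:KR} then bounds the contribution of the cell by $Cm^2e^{-cn/2}$. Summing over cells and adding \eqref{opnorm} proves the theorem.

\paragraph{Step 3: one cell.}
Let $\theta=1/\rho_0$ and $\omega=(1-\rho_0)_+$, and define $\xi$ by $18\sqrt\xi=\varepsilon^2/4$. If $h=h_Z\in\cH$, then $n\rho_0^2\le20m$, so $\rho_0/m\le5/n$. For large $n$ we get
\[
(1-\xi)n\le\|h\|^2\le n,\qquad \ip Zh=\|h\|^2(1-\rho^2/\rho_0)\le n(\omega+2\rho_0/m)\le(\omega+\xi/2)n .
\]
Thus Lemma \ref{lem:scales} applies. Put $R=c_0n^{3/2}/m$, and let $\mathcal T$ be the closure of $\{d/N(d):0<N(d)\le R\}$. This is a compact subset of the unit ball that depends only on $Z$. For $t\in\mathcal T$ let $q(t)=(1-\ip et^2)^{1/2}$. The conclusion of Lemma \ref{lem:scales} gives
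\[
\ip gt^2/n\le(\omega+3\xi)(q(t)^2+13\xi)\le\omega q(t)^2+29\xi .
\]
Let $g'\sim\cN(0,I_{n-1})$. Outside an event of probability $Ce^{-cn}$ we also have $|\ip ge|\le\sqrt{\xi n}$ and $\|g'\|\ge(1-\sqrt\xi)\sqrt n$. Then
\[
\|g'\|\|Pt\|+\ip g{Pt}\ge\sqrt n\,\big(\|Pt\|-\sqrt\omega\,q(t)-8\sqrt\xi\big)\qquad(t\in\mathcal T).
\]
Apply Lemma \ref{lem:gordon} to $G=\sqrt n\,Y$ conditionally on $Z$, and integrate over $\{h_Z\in\cH\}$. Outside an event of probability $Cme^{-cn}$, if $h_Z\in\cH$ then
\begin{equation}\label{Ylower}
\|YPt\|\ge\|Pt\|-\sqrt\omega\,q(t)-9\sqrt\xi\qquad(t\in\mathcal T).
\end{equation}

We deduce \eqref{goal2} from \eqref{Ylower}. First let $0<N=N(d)\le R$, and put $t=d/N$, $q=q(t)$ and $b=\|Pt\|\le q$. Then
\[
2B(d)/N^2=\rho_0(1-\|t\|^2)\ge(1-\omega)(q^2-b^2).
\]
Moreover
\[
(b-\sqrt\omega\,q)_+^2+(1-\omega)(q^2-b^2)\ge(1-\sqrt\omega)^2q^2 .
\]
Indeed, the left side equals $(q-\sqrt\omega\,b)^2$ if $b\ge\sqrt\omega\,q$, and it is at least $(1-\omega)^2q^2$ otherwise. Together with \eqref{Ylower} this gives
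\begin{align*}
\|YPd\|^2+2B(d)&\ge\kappa(\rho_0)\big(N^2-\ip ed^2\big)-18\sqrt\xi\,N^2\\
&=\kappa(\rho_0)\|Pd\|^2-\tfrac{\varepsilon^2}4\|d\|^2+\big(\kappa(\rho_0)-\tfrac{\varepsilon^2}4\big)\big(N^2-\|d\|^2\big).
\end{align*}
The last term is nonnegative, so the inequality in \eqref{goal2} holds for this $d$. If instead $N(d)>R$ and $\|d\|^2\le\varepsilon R^2/2$, then $2B(d)=\rho_0(N^2-\|d\|^2)\ge\varepsilon R^2/2\ge\|d\|^2$. Hence \eqref{goal2} holds for every $c\le c_0\sqrt{\varepsilon/2}$. \qed

\section{Analysis of the Law of the Minimizer}\label{app:KR}

\begin{proof}[Proof of Lemma \ref{lem:KR}]
Write $v=\nabla f(h)$, $H=\nabla^2f(h)$ and $\theta=1/\rho_0$. Let $\phi$ be the standard Gaussian density on $\R^p$.

\emph{Conditioning on $Wh$.} Fix $h\ne0$, with $e$ and $P$ as in \eqref{defs}, and let $\tau=\|h\|/\sqrt n$. Put $\varrho=\|Xe\|$, $o=Xe/\varrho$ and $A=X^\top o=\varrho e+(XP)^\top o$. Then
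\[
W=AA^\top+PX^\top(I-oo^\top)XP,\qquad Wh=\varrho\|h\|A .
\]
Since $Xe$ and $XP$ are independent, the variable $\varrho$, the vector $(XP)^\top o\sim\cN(0,P/n)$ and the second summand of $W$ are independent. That summand has the law of $PY^\top YP$. So, given $Wh=b$, the matrix $W$ is distributed as $bb^\top/\ip bh+PY^\top YP$. At $b=-v$ this is $W_h$. The density of $Wh$ on $\{\ip bh>0\}$ is
\begin{equation}\label{density}
\pi_h(b)=\frac{\chi(\varrho^2)}{\|h\|}\,(2\pi\varrho^2\tau^2)^{-(p-1)/2}\exp\Big(-\frac{\|Pb\|^2}{2\varrho^2\tau^2}\Big),\qquad\varrho^2=\frac{\ip bh}{\|h\|^2},
\end{equation}
where $\chi$ is the density of $\chi_n^2/n$. Stirling's formula gives $\chi(x)\le\sqrt n\,x^{n/2-1}e^{n(1-x)/2}$.

\emph{The Kac--Rice formula.} For Borel $\psi\ge0$ vanishing outside $\mathcal O=\{(h,W):W\succeq0,\ \ip{Wh}h>0\}$,
\begin{equation}\label{KR}
\E\psi(\hat h,W)=\int_{\ip vh<0}\pi_h(-v)\,\E\big[\psi(h,W_h)\det(H+W_h)\big]\,dh .
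\end{equation}
To see this, let $\psi$ be continuous with compact support in $\mathcal O$, and let $k_\epsilon$ be an approximate identity on $\R^p$. For each $W\succeq0$ the map $h\mapsto Wh+\nabla f(h)$ is a diffeomorphism of $\R^p$. Hence
\[
\int k_\epsilon(Wh+v)\,\psi(h,W)\det(H+W)\,dh
\]
is bounded by $\sup\psi$ and tends to $\psi(\hat h,W)$. Its expectation is $\iint k_\epsilon(b+v)\Psi(h,b)\,db\,dh$, where
\[
\Psi(h,b)=\pi_h(b)\,\E[\psi(h,W)\det(H+W)\mid Wh=b].
\]
The explicit conditional law shows that $\Psi$ is continuous with compact support. Letting $\epsilon\to0$ gives \eqref{KR} for such $\psi$. Both sides are Radon measures on $\mathcal O$, so they agree on all Borel $\psi$.

\emph{The density.} Let $h\in\cH$ and $s=h+\theta v$, so that $h=\eta(s,\theta)$ and $dh=\det J\,ds$. At $b=-v$ we have $\varrho=\rho$. Since $Ps=Pv/\rho_0$, $\rho\le\rho_0$ and $\tau\le1$,
\[
\frac{\|Pv\|^2}{\rho^2\tau^2}\ge\|s\|^2-\ip se^2 .
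\]
We have $n\rho_0^2\le20m$ and $0\le\rho_0^2-\rho^2\le2\rho_0^2/m$. Therefore
\[
\ip se^2\le n(1-\rho^2/\rho_0)^2\le n(1-\rho_0)^2+C,\qquad n\rho^2\ge n\rho_0^2-C .
\]
The factors $\tau^{-p}$ and $(\rho/\rho_0)^{n-1-p}$ are at most $(1+1/m)^m<3$. Inserting these bounds in \eqref{density} gives
\begin{equation}\label{dens2}
\pi_h(-v)\le C\phi(s)\,\rho_0^{\,n-1-p}\exp\big(n(1-\rho_0)\big).
\end{equation}

\emph{The determinant.} Work in an eigenbasis of $J$, with eigenvalues $J_i\in(0,1)$. Expansion in principal minors gives
\begin{align*}
\det(H+W_h)\det J&=\rho_0^{\,p}\det\big(I-J+\theta J^{1/2}W_hJ^{1/2}\big)\\
&=\rho_0^{\,p}\sum_{S\subset\{1,\dots,p\}}\ \prod_{i\in S}J_i\prod_{i\notin S}(1-J_i)\ \theta^{|S|}\det(W_h)_{SS}.
\end{align*}
The products are nonnegative and sum to one, so it is enough to bound each $\theta^{|S|}\det(W_h)_{SS}$. Minors of order $k>n$ vanish. For $k\le n$ let $D_k=n!/((n-k)!\,n^k)$.

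The compression of $W'=PY^\top YP$ to a subspace of dimension $k\le n-1$ has determinant distributed as a number in $[0,1]$ times $\prod_{i=1}^k(\chi^2_{n-i}/n)$, with independent factors. For $k=n$ the determinant is zero. Since $\E(\chi_j^2)^2=j(j+2)\le(j+1)^2$, its $L^2$ norm is at most $D_k$. Adding $aa^\top$ increases this determinant by at most $\|a\|^2$ times the determinant of $W'$ on a fixed subspace of dimension $k-1$. As $D_{k-1}\le nD_k$, each minor of $W_h$ of order $k$ has $L^2$ norm at most $(1+n\|a\|^2)D_k\le6mD_k$. Finally,
\[
\theta^kD_k=\rho_0^{-n}\,\frac{n!}{n^n}\,\frac{(n\rho_0)^{n-k}}{(n-k)!}\le3\sqrt n\,\rho_0^{-n}\exp\big(-n(1-\rho_0)\big).
\]
By Minkowski's inequality,
\begin{equation}\label{det2}
\big\|\det(H+W_h)\det J\big\|_{L^2}\le18\,m^{3/2}\rho_0^{\,p-n}\exp\big(-n(1-\rho_0)\big).
\end{equation}

The exponential factors in \eqref{dens2} and \eqref{det2} cancel. Apply the Cauchy--Schwarz inequality to the expectation in \eqref{KR}, and change variables from $h$ to $s$. With $h=\eta(s,\theta)$, we obtain
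\[
\PP\big(\hat h\in\cH,(\hat h,W)\in\cF\big)\le\frac{Cm^{3/2}}{\rho_0}\int\mathbf 1\{h\in\cH\}\,\PP\big((h,W_h)\in\cF\big)^{1/2}\phi(s)\,ds .
\]
Jensen's inequality completes the proof.
\end{proof}

\section{Analysis of the Proximal Operator}\label{app:scales}

Write $\eta(s)=\eta(s,\theta)$, and let $\mathsf G$ be the standard Gaussian measure on $\R^p$. With $f,\omega,\xi$ as in Lemma \ref{lem:scales}, put $k=\omega+3\xi$ and define
\begin{align*}
\Omega&=\{s:\|\eta(s)\|^2\le(1+\xi)n,\ \ip s{\eta(s)}\le(\omega+\xi)n\},\\
\mathcal B_g&=\{s\in\Omega:\ip g{J(s)g}>kn\ \text{ or }\ |\ip g{J(s)\eta(s)}|>\xi\sqrt k\,n\}.
\end{align*}
The next lemma rests on an exponential form of Stein's identity. A second-moment form is given in \cite{BZ1}.

\begin{lemma}\label{lem:stein}
For $g\sim\cN(0,I_p)$ we have $\E\,\mathsf G(\mathcal B_g)\le4e^{-c_1n}$, where $c_1>0$ depends only on $\xi$.
\end{lemma}

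\begin{proof}
For $t\in(0,1)$ the map $s\mapsto s+t\eta(s)$ is a diffeomorphism of $\R^p$. Hence
\[
\E\Big[\det(I+tJ(Z))\exp\Big(-t\ip Z{\eta(Z)}-\tfrac{t^2}2\|\eta(Z)\|^2\Big)\Big]=1 .
\]
Also $\log\det(I+tJ)\ge t(1-t)\tr J$. Take $t=\xi/8$. If $Z\in\Omega$ and $\tr J(Z)\ge(\omega+2\xi)n$, the logarithm of the integrand is at least $nt(\xi-4t)=\xi^2n/16$. So this event has probability at most $e^{-\xi^2n/16}$.

Now fix $s\in\Omega$ with $\tr J\le(\omega+2\xi)n$. Gaussian concentration for $\|J^{1/2}g\|$ gives $\PP(\ip g{Jg}>kn)\le e^{-\xi^2n/18}$. The variable $\ip g{J\eta}$ is centered Gaussian with variance at most $2n$. Its absolute value exceeds $\xi\sqrt k\,n$ with probability at most $2e^{-\xi^3n/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
Outside an event of probability $2e^{-m/2}$ we have $\|Z\|,\|g\|\le2\sqrt m$. Fix such a $g$ and an angle $\vartheta$. Let $\Phi_t$ be the flow of the smooth, $1$-Lipschitz vector field
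\[
V(s)=\cos\vartheta\;g/\sqrt k+\sin\vartheta\;\eta(s).
\]
Set $t_0=c_0n/m$, where $c_0$ will be small in terms of $\xi$, and let
\[
\Omega_0=\{s:\|s\|\le2\sqrt m,\ \|\eta(s)\|^2\le n,\ \ip s{\eta(s)}\le(\omega+\xi/2)n\}.
\]

\emph{Distortion of measure.} On $\Omega_0$ we have $\|V\|\le A\sqrt m$, with $A=1+2/\sqrt\xi$. For $s\in\Omega_0$ and $|t|\le2t_0$, Gr\"onwall's inequality gives
\begin{equation}\label{gron}
\|V(\Phi_ts)\|\le2A\sqrt m,\qquad\|\Phi_ts-s\|\le2A|t|\sqrt m\le4Ac_0n/\sqrt m .
\end{equation}
So $\|s\|^2$, $\|\eta(s)\|^2$ and $\ip s{\eta(s)}$ change by at most $CAc_0n$ along this piece of orbit, with $C$ absolute. For small $c_0$ the piece stays in $\Omega$. Since $|\dv V|\le p$, we also have $|\log\det\nabla\Phi_t|\le2c_0n$. Let $\Omega_1=\bigcup_{0\le t\le t_0}\Phi_{-t}\Omega_0$ and $\Lambda=e^{c_1n/4}$. For small $c_0$, a change of variables now yields
\begin{equation}\label{quasi}
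\Lambda^{-1}\mathsf G(E)\le\mathsf G(\Phi_tE)\le\Lambda\,\mathsf G(E)\qquad\text{for Borel }E\subset\Omega_1,\ 0\le t\le2t_0 .
\end{equation}

\emph{The maximal inequality.} Put $\ell=\xi n/(4A^2m)$ and
\[
M=\Big\{s\in\Omega_0:\ \int_0^t\mathbf 1\{\Phi_{t'}s\in\mathcal B_g\}\,dt'>\ell t\ \text{ for some }t\in(0,t_0]\Big\}.
\]
We bound $\mathsf G(M)$ by Calder\'on's transference argument \cite{Cal}. For each $x$, the weak-type inequality for the one-sided Hardy--Littlewood maximal function on $\R$ gives
\[
\operatorname{Leb}\{t\in[0,t_0]:\Phi_tx\in M\}\le\ell^{-1}\operatorname{Leb}\{t\in[0,2t_0]:\Phi_tx\in\mathcal B_g\}.
\]
Integrate over $x\in\Omega_1$ against $\mathsf G$. By \eqref{quasi}, the left side becomes at least $t_0\mathsf G(M)/\Lambda$, and the right side at most $2t_0\Lambda\mathsf G(\mathcal B_g)/\ell$. Thus $\mathsf G(M)\le2\Lambda^2\mathsf G(\mathcal B_g)/\ell$. By Lemma \ref{lem:stein},
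\begin{equation}\label{Mprob}
\PP(\|g\|\le2\sqrt m,\ Z\in M)\le Cme^{-c_1n/2}.
\end{equation}

\emph{All scales at a point outside $M$.} Let $s\in\Omega_0\setminus M$, and write $V_t=V(\Phi_ts)$ and $J_t=J(\Phi_ts)$ for $0\le t\le t_0$. If $\Phi_ts\notin\mathcal B_g$, expanding the quadratic form gives $\ip{V_t}{J_tV_t}\le(1+2\xi)n$. At all other times it is at most $4A^2m$, by \eqref{gron}. The choice of $\ell$ therefore gives
\[
\int_0^t\ip{V_{t'}}{J_{t'}V_{t'}}\,dt'\le(1+3\xi)nt\qquad(0\le t\le t_0).
\]
By \eqref{gron}, $\|V_t-V_0\|\le2At\sqrt m$ and $\|\Phi_ts-s-tV_0\|\le At^2\sqrt m$. Since $\eta(\Phi_ts)-\eta(s)=\int_0^tJ_{t'}V_{t'}\,dt'$, for small $c_0$ we obtain
\[
\ip{V_0}{\eta(s+tV_0)-\eta(s)}\le(1+3\xi)nt+3A^2mt^2\le(1+4\xi)nt .
\]
Integrate in $t$ and use \eqref{dual}. For all $d$ and all $0\le t\le t_0$,
\[
t\ip{V_0}d\le\tfrac12N(d)^2+\tfrac12(1+4\xi)nt^2 .
\]
If $0<N(d)\le t_0\sqrt n$, the choice $t=N(d)/\sqrt n$ gives
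\[
\cos\vartheta\,\ip gd/\sqrt k+\sin\vartheta\,\ip{\eta(s)}d\le(1+2\xi)\sqrt n\,N(d).
\]

Finally, choose finitely many angles, in number depending only on $\xi$, such that every unit vector of $\R^2$ has inner product at least $1/(1+\xi)$ with some $(\cos\vartheta,\sin\vartheta)$. Take a union bound in \eqref{Mprob} over these angles. Since $(1+\xi)(1+2\xi)\le1+4\xi$, the lemma follows.
\end{proof}

\section{Analysis of AMP}\label{app:amp}

\begin{proof}[Proof of Corollary \ref{cor:global}]
By \eqref{opnorm}, the enlarged matrix has squared norm at most $L$ outside an event of probability $e^{-n/2}$. Then $\|X\|^2\le L$ and $\hr^2\le\|a\|^2\le L$.

Consider the matrix $\kappa P+aa^\top$ from \eqref{goal}, with $\kappa=\kappa(\hr)$. On a plane containing $e$ and $a$ it has determinant $\kappa\hr^2$ and trace $\kappa+\|a\|^2$. On the orthogonal complement it equals $\kappa I$. If $\hr>\varepsilon$, its least eigenvalue is therefore at least $2\varepsilon':=\varepsilon^4/(4+4L)$. Theorem \ref{thm:growth}, applied with $\varepsilon'$, gives $\cC(\hb+d)-\cC(\hb)\ge\varepsilon'\|d\|^2/2$ for $\|d\|\le c'\sqrt n\,\htau$, with $c'=c'(\varepsilon,\Delta)\le1$. Convexity along rays extends this to \eqref{global} with $\mu=c'\varepsilon'/2$.
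\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
Let $\tilde f$ equal $f$ on the closed ball of radius $2K\sqrt n$ around $\beta$, and $+\infty$ elsewhere. If $\tilde f$ is not proper, there is no admissible $b$. Otherwise apply Corollary \ref{cor:global} to $\tilde f$ with $\varepsilon=1/(7K^2)$, and mark the corresponding quantities with a tilde. A minimizer $\tilde\beta$ exists by compactness, and $\tilde\tau\le3K$.

Since $v\in\partial\tilde\cC(b)$, monotonicity of $\partial\tilde f$ gives $\|X(b-\tilde\beta)\|^2\le\ip v{b-\tilde\beta}\le3Kcn$. For small $c$ it follows that $\|\tilde r\|\ge\sqrt n/(2K)$. Hence $\tilde\rho>\varepsilon$ and $\tilde\tau\ge1/(2K\sqrt L)$. Now compare \eqref{global} with $\tilde\cC(b)-\tilde\cC(\tilde\beta)\le\|v\|\|b-\tilde\beta\|$. If $c<\mu/(2K\sqrt L)$, this gives $\|b-\tilde\beta\|\le\|v\|/\mu<K\sqrt n$. So $\tilde\beta$ lies in the interior of the ball. It is a strict local minimizer of the convex function $\cC$, and therefore its unique minimizer.
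\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
For a sequence of random vectors $U$ write $|U|_*=\limsup(\E\|U\|^2/n)^{1/2}$. Let $h(\tau,Z)=\eta(\beta+\tau Z,\alpha\tau)-\beta$. This equals $\operatorname{prox}_{\tau\varphi}(0)$ for the convex function $\varphi(h)=\alpha f(\beta+h)-\ip Zh$. The optimality condition shows that $h(\tau_*,Z)=\operatorname{prox}_{\tau\varphi}\big((1-\tau/\tau_*)h(\tau_*,Z)\big)$. Proximal operators are $1$-L: they do not increase distances. Thus, for $Z\sim\cN(0,I_p)$,
\begin{equation}\label{resolvent}
|h(\tau,Z)-h(\tau_*,Z)|_*\le q|\tau-\tau_*|,\qquad q=\sqrt{1-\sigma^2/\tau_*^2}<1 .
\end{equation}
Since $\tau_{t+1}^2=\sigma^2+|h(\tau_t,Z)|_*^2$, we get $|\tau_{t+1}-\tau_*|\le q|\tau_t-\tau_*|$. Stein's identity gives $\bar\omega_t=\lim\E\ip Z{h(\tau_t,Z)}/(n\tau_t)$. With \eqref{resolvent} and $\tau_t\ge\sigma$, this yields $|\bar\omega_t-\omega_*|\le C|\tau_t-\tau_*|$.

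Let $\epsilon_t^2=\Sigma_{tt}+\Sigma_{t+1,t+1}-2\Sigma_{t,t+1}$. By \eqref{se}, both $\|z^{t+1}-z^t\|/\sqrt n$ and $\|\beta^{t+1}-\beta^t\|/\sqrt n$ tend to $\epsilon_t$. Let $U,U'$ be standard Gaussian vectors with cross-covariance $\varsigma I$. Expand in Hermite polynomials and use $1-\varsigma^j\le j(1-\varsigma)$ to get
\[
\E\|h(\tau_*,U)-h(\tau_*,U')\|^2\le2(1-\varsigma)\tau_*^2\,\E\|J\|_F^2\le2(1-\varsigma)\tau_*^2\,\E\tr J ,
\]
where $J$ is the Jacobian of $\eta(\cdot,\alpha\tau_*)$ at $\beta+\tau_*U$. Apply this with $U=Z^t/\tau_t$ and $U'=Z^{t+1}/\tau_{t+1}$. Here $\tau_*\sqrt{2(1-\varsigma)}\le\epsilon_t+2|\tau_t-\tau_*|$. Together with \eqref{resolvent}, this gives
\[
\epsilon_{t+1}\le\sqrt{\omega_*}\,\epsilon_t+4|\tau_t-\tau_*| .
\]
Calibration forces $\omega_*<1$, so $\epsilon_t$ decays geometrically.

Put $\theta_t=\alpha\tau_t$. By \eqref{amp}, the vector
\[
v^t=\frac{\beta^t-\beta^{t+1}}{\theta_t}+X^\top\Big[z^t-z^{t+1}+\Big(\frac1{\theta_t}+\omega_t-1\Big)z^t\Big]
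\]
lies in $\partial\cC(\beta^{t+1})$. The bounds above and \eqref{cal} give $\|v^t\|\le Ce^{-ct}\sqrt n$ with probability tending to one. As $n\to\infty$ and then $t\to\infty$, we also have
\[
\sigma^2+\frac{\|\beta^{t+1}-\beta\|^2}n\to\tau_*^2,\qquad\frac{\|y-X\beta^{t+1}\|}{\sqrt n}=\frac{\|z^{t+1}-\omega_tz^t\|}{\sqrt n}\to(1-\omega_*)\tau_*>0 .
\]
Corollary \ref{cor:cert} therefore applies to $b=\beta^{t+1}$ for all large $t$, with a single $K$. This proves the bound for large $t$, and enlarging $C$ covers the remaining $t$. The last display then gives the limits of $\htau$ and $\hr$.
\end{proof}

\section{Analysis of the Proximal Methods}\label{app:fixed}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Work on the event of Corollary \ref{cor:global}, and let $\Gamma(b)=\cC(b)-\cC(\hb)$. For any $K'\ge1$, \eqref{global} implies
\begin{equation}\label{level}
\Gamma(b)\le K'n\htau^2\quad\Longrightarrow\quad\|b-\hb\|^2\le(K'/\mu^2)\,\Gamma(b).
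\end{equation}
So it suffices to show that $\Gamma(\beta^t)\le Ce^{-ct}\Gamma(\beta^0)$. Put $\nu=\mu^2/K$.

\emph{ISTA and FISTA.} After $j\ge1$ steps from a point $b$, both methods have gap at most $2L\|b-\hb\|^2/j$ \cite[Chapter 10]{Beck}. If $\Gamma(b)\le\Gamma(\beta^0)$, this is at most $2L\Gamma(b)/(\nu j)$ by \eqref{level}. Every block of $T=\lceil4L/\nu\rceil$ steps thus halves the gap, and within a block the gap grows by at most the factor $2L/\nu$.

\emph{Damped AMP.} Write
\[
\Gamma_t=\Gamma(\beta^t),\qquad\zeta^t=z^t-\theta(y-X\beta^t),\qquad b=\eta(\beta^t+X^\top z^t,\theta),\qquad d=b-\beta^t .
\]
Let $\mathsf g=-X^\top(y-X\beta^t)$ and $x=(\nu/3)(\hb-\beta^t)$. Suppose that $\Gamma_t\le\Gamma_0$, so that $\|x\|^2\le\nu\Gamma_t/9$. We have $X^\top\zeta^t-d-\theta\mathsf g\in\theta\,\partial f(b)$. Comparing $b$ with $\beta^t+x$ and using convexity,
\begin{align*}
f(b)-f(\beta^t)+\ip{\mathsf g}d
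&\le-\tfrac\nu3\Gamma_t+\theta^{-1}\ip{X^\top\zeta^t-d}{d-x}\\
&\le-\tfrac\nu3\Gamma_t+\theta^{-1}\big(-\tfrac12\|d\|^2+\tfrac32L\|\zeta^t\|^2+\tfrac32\|x\|^2\big).
\end{align*}
Since $\beta^{t+1}=\beta^t+Dd$ and $\theta\ge1$, it follows that
\[
\Gamma_{t+1}\le\Big(1-\frac{D\nu}6\Big)\Gamma_t-\frac D{2\theta}(1-D\theta L)\|d\|^2+\frac{3DL}{2\theta}\|\zeta^t\|^2 .
\]
Also $\zeta^{t+1}=\omega\zeta^t+\omega\theta DXd$, so convexity of the squared norm gives
\[
\|\zeta^{t+1}\|^2\le\omega\|\zeta^t\|^2+\theta^3D^2L\|d\|^2 .
\]
Let $E_t=\Gamma_t+3DL\|\zeta^t\|^2$. In the resulting bound on $E_{t+1}$, the coefficient of $\|d\|^2$ is $\frac D{2\theta}(6\theta^4D^2L^2+D\theta L-1)$, which is at most zero. Therefore
\[
E_{t+1}\le\max\{1-D\nu/6,\ 1-1/(2\theta)\}\,E_t .
\]
As $E_0=\Gamma_0$, the hypothesis $\Gamma_t\le\Gamma_0$ holds for all $t$ by induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sgl}]
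All statements below hold with probability tending to one, and the constants depend only on $\Pi,\sigma,\delta,\lambda$. We have $\|y\|^2/n\to\tau_0^2:=\sigma^2+\E\Pi^2/\delta>0$. Since $f$ is a norm, a minimizer exists and $f(\hb)=\ip r{X\hb}\ge0$. Hence
\begin{equation}\label{basic}
\|r\|\le\|y\|,\qquad\|X\hb\|\le\|y\|,\qquad\lambda\|\hb\|_1\le\|r\|\|y\| .
\end{equation}
Let $\eta_{\rm soft}(\cdot\,;A)$ be soft thresholding at level $A$. For all $x$ and $b$,
\[
|\ip xb|\le A\|b\|_1+\|\eta_{\rm soft}(x;A)\|\,\|b\| .
\]
For a large constant $A$, a vector $g\sim\cN(0,I_p)$ satisfies $\|\eta_{\rm soft}(g;A)\|\le\sqrt n/4$. Lemma \ref{lem:gordon}, applied on the unit sphere, then gives $\|Xb\|\ge\|b\|/2-A\|b\|_1/\sqrt n$ for all $b$. With \eqref{basic} we get $\|\hb\|\le K\sqrt n$ for a constant $K$, so $\htau$ is bounded above.

Up to sign, $y$ is the enlarged matrix applied to $(\beta,-\sigma\sqrt n)$. The description of $Wh$ in Appendix \ref{app:KR} therefore shows that $X^\top y$ is within $o_\PP(\sqrt n)$ of $\beta+\tau_0g$, with $g\sim\cN(0,I_p)$ independent of $\beta$. By the law of large numbers there is a constant $A'$ with $\|\eta_{\rm soft}(X^\top y;A')\|\le\tau_0^2\sqrt n/(3K)$. Using \eqref{basic} again,
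\[
\|y\|^2=\ip yr+\ip{X^\top y}{\hb}\le(1+A'/\lambda)\|r\|\|y\|+\tau_0^2n/3 .
\]
Thus $\|r\|/\sqrt n$ is bounded below, and so is $\hr$. Take $\Delta=2/\delta$. Since $\hr^2\le L$, the quantity $\htau$ is bounded below as well. Finally, $\cC(0)-\cC(\hb)\le\|y\|^2/2=O(n\htau^2)$. Corollary \ref{cor:global} and Theorem \ref{thm:fixed}, applied conditionally on $(\beta,f)$, complete the proof.
\end{proof}

\end{document}
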